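# Two shufflers are exponentially weaker than three for multidimensional categorical data collection

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multidimensional categorical data; Shuffled differential privacy; Frequency estimation; Message complexity; Lower bound

## Abstract

Shuffled differential privacy lets an untrusted curator estimate frequencies from anonymous messages. With one message per user, however, the error grows exponentially with the number of attributes. This paper determines how many messages remove that growth in the parallel shuffle model, where each of $n$ users sends one message to each shuffler. For $d$ attributes with $k$ values each, we prove that every two-message $(\epsilon,\delta)$-private protocol has total squared count error $\Omega(k^{d/2}/(d\log k))$, provided that $k^d\le n^2$, $\epsilon\le1$ and $\delta\le 1/(3d\log k)$. The bound allows messages of any length and arbitrary analyzers, and it does not assume that privacy survives dropouts. For even $d$, the exponent $d/2$ is optimal. In contrast, three messages achieve the error $O(d^2k\log(2/\delta)/\epsilon^2)$ of the central Gaussian mechanism once $n\ge Cd^5k^{2d}\log(2/\delta)/\epsilon^2$. The lower bound extends to all linear workloads with separated records. Its proof combines a correlation inequality for random bipartite matchings with a compression argument.

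## 1. Introduction

Census tables, decision trees and synthetic data generators all start from the frequencies of categorical attributes. A single record usually holds many such attributes, and together they can identify a person. Shuffled differential privacy (SDP) protects these records without a trusted curator: users randomize their reports, and a shuffler hides who sent each one (Bittau et al., 2017; Cheu et al., 2019; Erlingsson et al., 2019).

For one attribute with a small domain, one message per user is almost as accurate as a trusted curator (Balle et al., 2019). Wang et al. (2025) seek to carry this benefit over to $d$ attributes, by hashing all of them into one short report. Their work raises a basic question. *How many anonymous messages must a user send before the number of attributes stops being an obstacle?*

The obvious protocols pay exponentially. Treating a record as one value in a domain of size $k^d$ gives squared error about $k^d$. With two messages, one can report the two halves of a record separately and pay about $k^{d/2}$. It is far from clear that this is optimal. Two messages can be correlated, form a secret sharing or carry matching tags, and the curator can decode them nonlinearly. The known counting argument (Asi et al., 2024) lists all pairs of received messages, so it applies only when there are more than about $n^2$ possible records.

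We show that halving the record is essentially the best use of two messages, and that a third message removes the exponential cost when there are enough users. We work in the model of Balle et al. (2020), where each user sends one message to each of $m$ shufflers. Equivalently, there is one shuffler and each message is labelled with its position.

The contributions are as follows.

(1) For every linear workload with $N\le n^2$ records at pairwise distance at least one, every two-message protocol has squared error $\Omega(\sqrt N/\log N)$, if $\epsilon\le1$ and $\delta\le1/(3\log N)$ (Theorem 1). This is the main result.

(2) For categorical data, this gives a lower bound of $k^{d/2}$ up to a factor $d\log k$ (Corollary 1). The halving protocol attains this exponent for even $d$.

(3) We give a three-message *recombination mechanism* with the error of the central Gaussian mechanism, when $n$ exceeds $k^{2d}$ by a factor polynomial in $d$, $1/\epsilon$ and $\log(1/\delta)$ (Theorem 2).

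Section 2 reviews earlier work and Section 3 gives definitions and baselines. Section 4 proves the lower bound, and Section 5 presents the three-message mechanism. Section 6 compares the bounds and Section 7 concludes.

## 2. Related work

Single-message protocols are the best understood. Balle et al. (2019) introduce the privacy blanket and prove a tight lower bound for real summation. Ghazi et al. (2021a) treat frequency estimation, and Takagi and Liew (2026) and Shvets (2026) optimize single-message randomizers. For multidimensional data, Scott et al. (2022) sample coordinates and Wang et al. (2025) hash them. Lower bounds in this line use the fact that one message contains a user's whole report.

Multi-message protocols use additive shares (Ishai et al., 2006; Ghazi et al., 2020; Balle et al., 2020) or zero-sum noise (Ghazi et al., 2021b). Applied attribute by attribute, they need at least $d$ messages. Our mechanism adapts both ideas. Its zero-sum moves are the swaps that connect contingency tables with equal margins (Diaconis and Sturmfels, 1998).

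The closest lower bound is that of Asi et al. (2024), for unbiased or summing analyzers. They turn an accurate protocol into a list of at most $(en)^m$ candidates for a user's input. We also construct a list, but its size does not grow with $n$. Lower bounds through pan-privacy (Balcer et al., 2021) assume that privacy survives dropouts. They hold for any number of messages, so they cannot distinguish two from three. Table 1 summarizes these approaches.

**Table 1.** Lower bound techniques for SDP.

| Category | Existing works | Techniques | Limits for our problem |
|---|---|---|---|
| One message | Balle et al. (2019); Ghazi et al. (2021a) | Analyze each report separately | Reports cannot be split |
| Few messages | Asi et al. (2024) | List all tuples of messages | Needs more than $n^m$ records |
| Any number of messages | Balcer et al. (2021) | Reduce to pan-privacy | Insensitive to $m$ |

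Our proof uses the monomer–dimer model. Switching alternating paths between two matchings, and the resulting signs of pair correlations, are classical (Heilmann and Lieb, 1972; Jerrum and Sinclair, 1989). The new steps are Lemma 3, which shows that marked users rarely share an alternating path, and its use in a privacy attack.

## 3. Preliminaries

Logarithms are natural, and $c$, $C$, $C_0$, $C_1$ denote positive absolute constants. Throughout, $0<\epsilon\le1$, $0<\delta\le1/2$ and $\kappa=\log(2/\delta)/\epsilon^2$.

### 3.1. Differential privacy

An *$m$-message protocol* consists of a randomizer and an analyzer $\mathcal A$. Each of $n$ users independently applies the same randomizer to her record $x\in\mathcal X$. She obtains a tuple in $Y_1\times\dots\times Y_m$, where the $Y_s$ are arbitrary countable sets. The curator's *view* consists of $m$ multisets, the $s$th containing everyone's $s$th message.

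**Definition 1** (*SDP with parallel shufflers, Balle et al., 2020*)**.** A protocol is $(\epsilon,\delta)$-SDP if, for all datasets $D,D'\in\mathcal X^n$ differing in one record and every set $O$ of views,
$$\Pr[\mathrm{view}(D)\in O]\le e^\epsilon\Pr[\mathrm{view}(D')\in O]+\delta .$$

### 3.2. Problem definition

A *workload* is a map $a$ from a finite set $\mathcal X$ to a Euclidean space. It is *separated* if $\|a(x)-a(x')\|\ge1$ whenever $x\ne x'$. The error of a protocol is
$$\mathcal E=\max_{x_1,\dots,x_n}\mathbb E\Big\|\mathcal A(\mathrm{view})-\sum_i a(x_i)\Big\|^2 .$$

In *multidimensional frequency estimation*, $\mathcal X=[k]^d$ with $k\ge2$, and $a(x)$ concatenates the one-hot encodings of the $d$ attributes. This workload is separated. Dividing $\mathcal E$ by $dkn^2$ gives the mean square error of the frequencies used by Wang et al. (2025).

Every private protocol for a separated workload with at least two records satisfies
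$$\mathcal E\ge1/30. \tag{1}$$
Indeed, the estimate lies at distance less than $1/2$ from the truth with probability at least $1-4\mathcal E$. Comparing two neighboring datasets gives $1-4\mathcal E\le4e\mathcal E+1/2$.

### 3.3. Existing methods

**Randomized response.** Suppose each user replaces her value in a domain of size $K$ by a uniform value with probability $\gamma=CK\kappa/n\le1/2$. The shuffled reports are $(\epsilon,\delta)$-SDP (Balle et al., 2019, Theorem 3.1). For our workload, each debiased report has variance $O(d\gamma)$. One message therefore gives error $O(dk^d\kappa)$ when $n\ge Ck^d\kappa$.

**Halving.** Apply this protocol to each half of the attributes, with budget $(\epsilon/2,\delta/2)$. Two messages then give error $O(dk^{\lceil d/2\rceil}\kappa)$ when $n\ge Ck^{\lceil d/2\rceil}\kappa$.

The following bound, included for comparison, uses the conditional variance argument of Balle et al. (2019).

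**Proposition 1.** *For a separated workload with $N\le n$ records, every one-message $(\epsilon,\delta)$-SDP protocol has $\mathcal E\ge(N-1)/30$.*

**Proof.** Let the records be independent and uniform. Even if senders are revealed, $\mathcal E\ge n\,\mathbb E\|a(x)-\mathbb E[a(x)\mid y]\|^2$, where $y$ is the message sent on input $x$. Decoding $y$ to the record nearest to this conditional mean thus fails with average probability at most $4\mathcal E/n$.

Choose a record $x_0$ whose failure probability is at most this value. When everyone holds $x_0$, the expected number of other records decoded is at most $4\mathcal E$. Now change one user's record to $x\ne x_0$, apply privacy to the event that some message decodes to $x$, and sum over $x$. This gives $N-1-4N\mathcal E/n\le4e\mathcal E+(N-1)/2$. □

## 4. Multidimensional categorical data collection with two messages

**Theorem 1.** *Let $2\le N\le n^2$, $\epsilon\le1$ and $\delta\le1/(3\log N)$. For every separated workload with $N$ records, every two-message protocol that is $(\epsilon,\delta)$-SDP in the sense of Definition 1 has*
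$$\mathcal E\ge c\,\frac{\sqrt N}{\log N}.$$

Restricting the records to a subset of $[k]^d$ gives the following.

**Corollary 1.** *Let $n\ge2$, $N=\min\{k^d,n^2\}$, $\epsilon\le1$ and $\delta\le1/(3\log N)$. Every two-message $(\epsilon,\delta)$-SDP protocol for multidimensional frequency estimation has $\mathcal E\ge c\min\{k^{d/2},n\}/\log N$.*

The proof regards each user as an edge joining her two messages. A few users hold random records, and the rest hold a fixed record. An attacker adds some unmatched messages to the view and samples an alternative explanation of it. The true and sampled explanations differ along disjoint paths and cycles (Section 4.1). Most users with random records lie on different ones (Section 4.2). An accurate analyzer then confines many of these records to a short list (Section 4.3), which contradicts privacy (Section 4.4).

### 4.1. A random matching model

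By Eq. (1), we may assume that $N$ exceeds any fixed constant. All $o(\cdot)$ terms refer to $N\to\infty$ and are uniform over $n$, workloads and protocols. Fix $x_0\in\mathcal X$ and translate the workload and the analyzer so that $a(x_0)=0$.

Regard $Y_1$ and $Y_2$ as disjoint *sides*. Let $\mu_x$ be the law of the pair sent on input $x$, and let $\mu=N^{-1}\sum_x\mu_x$. Let $\nu(y)$ be the marginal probability of $y$ under $\mu$, so that $\nu$ has mass one on each side. Discard messages with $\nu(y)=0$. Set
$$B=\frac{\sqrt N}{7e^{80}},\qquad \beta=\frac B{280},\qquad q=\frac1{\log N},\qquad h=\lceil n+B+\beta/4\rceil .$$
Since $N\le n^2$, we have $h>B+\beta$. We use three kinds of weighted *items*.

- A *plain edge* $(y,y')$ has weight $(h-B-\beta)\mu_{x_0}(y,y')$.
- A *colored edge* $(y,y')$ has a color $x\in\mathcal X$ and a flag, either *counted* or *spare*. Its weight is $\beta\mu_x(y,y')/(2N)$.
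- A *singleton* $y$ has weight $B\nu(y)$.

Let $V$ be a finite multiset of messages, and treat its elements as distinct vertices. A *configuration* on $V$ is a collection of items covering each vertex exactly once. Its weight is the product of the item weights. Let $\Xi(V)$ be the total weight of all configurations. It is positive, because all vertices can be singletons.

Under the law $\mathbb P_0$, take an independent Poisson number of copies of each item, with mean equal to its weight. Let $W$ be the resulting multiset of messages. Then
$$\mathbb P_0(W)\propto\Xi(W)\Big/\prod_yW(y)!\,.$$
Given $W$, and after numbering equal messages at random, the items form a configuration $M$ drawn with probability proportional to its weight. Counting ordered tuples $\mathbf u$ of $r$ distinct vertices gives, for every $\varphi\ge0$,
$$\mathbb E_0\sum_{\mathbf u\subseteq W}\frac{\Xi(W-\mathbf u)}{\Xi(W)}\,\varphi(W-\mathbf u,\mathbf u)=\sum_{\mathbf y\in(Y_1\cup Y_2)^r}\mathbb E_{V\sim\mathbb P_0}\,\varphi(V,\mathbf y). \tag{2}$$

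Write $|W|_1$ for the number of vertices on side 1, and let $\pi_t=\mathbb P_0(|W|_1=t)$. This is the Poisson law with mean $h$, so $\pi_t\le\pi_h$ for all $t$.

From now on, $\mathbb P$ is $\mathbb P_0$ conditioned on $|W|_1=h$. Under $\mathbb P$, the items that touch side 1 are $h$ independent draws. Each is a colored edge with probability $\beta/h$, a singleton with probability $B/h$, and a plain edge otherwise. Side 2 also has an independent Poisson$(B)$ number of singletons.

Given $W$, draw a second configuration $M'$ independently, with the same law as $M$. Every vertex meets one item of each. Hence the components of $M\cup M'$ are alternating cycles, including doubled edges, and alternating paths that end in singletons.

*Switching* a component exchanges its items between $M$ and $M'$. This preserves the components and the product of the two weights. We write $M'\oplus A$ for the result of switching the set $A$ of components. If $A$ is chosen by a randomized rule that is unaffected by switching, then $M'\oplus A$ has the same law as $M'$.

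### 4.2. Analysis of the alternating components

Let $V$ be a set of vertices, and let $S=A\sqcup A'$ be a set of further vertices, called *terminals*. Superpose a configuration on $V+A$ and a configuration on $V+A'$. Each terminal starts a path that ends at another terminal or in a singleton. The *pattern* is the set of pairs of terminals joined by these paths.

A pattern is *compatible* with $(A,A')$ if each of its pairs lies either on the same side and in different parts, or on opposite sides and in the same part.

**Lemma 1.** *There are numbers $T(\sigma)\ge0$, depending only on $V$, $S$ and the pattern $\sigma$, such that every split $S=A\sqcup A'$ satisfies*
$$[A\,|\,A']:=\Xi(V+A)\,\Xi(V+A')=\sum_{\sigma\text{ compatible with }(A,A')}T(\sigma).$$
*Here $T(\sigma)$ is the total weight of the pairs of configurations with pattern $\sigma$.*

**Proof.** Along a path, the sides alternate and so do the two configurations. Hence only compatible patterns occur. Switching a terminal's path moves its one or two terminals to the other part, and it preserves the weight and the pattern. Any two splits compatible with $\sigma$ differ by such moves, which gives a weight-preserving bijection. □

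For two terminals $u,v$, define
$$r(u,v)=\frac{\Xi(V)\,\Xi(V+u+v)}{\Xi(V+u)\,\Xi(V+v)} .$$
Lemma 1 shows that, for every $V$,
$$r(u,v)\le1\ \text{ on the same side},\qquad r(u,v)\ge1\ \text{ on opposite sides}. \tag{3}$$

Write $\langle\varphi\rangle=\pi_h^{-1}\,\mathbb E_{V\sim\mathbb P_0}\big[\varphi\cdot\mathbf 1\{|V|_1=h-2\}\big]$. The brackets also average over any random terminals.

**Lemma 2.** *Let $u$ and $v$ be drawn from $\nu$ on any two prescribed sides, independently of each other and of $V$. Then $\langle|1/r(u,v)-1|\rangle\le1/B$.*

**Proof.** Let $I_u$ indicate that $u$ is a singleton of $M$. For $W=V+u+v$,
$$B^2\nu(u)\nu(v)\,\frac{\Xi(V)}{\Xi(W)}\Big(1-\frac1{r(u,v)}\Big)=\mathrm{Cov}(I_u,I_v\mid W).$$
By Eq. (2), for some $t\in\{h-2,h-1,h\}$,
$$B^2\langle|1/r-1|\rangle=\frac{\pi_t}{\pi_h}\,\mathbb E_0\Big[\sum_{u\ne v}|\mathrm{Cov}(I_u,I_v\mid W)|\ \Big|\ |W|_1=t\Big], \tag{4}$$
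where $u,v$ range over the prescribed sides.

Let $N_s$ count the singletons on side $s$, and condition on $W$. On a single side $s$, the covariances are nonpositive by Eq. (3). The sum is then $\sum_u\mathrm{Var}\,I_u-\mathrm{Var}\,N_s\le\mathbb EN_s$, and also $\mathrm{Var}\,N_s\le\mathbb EN_s$. On opposite sides the covariances are nonnegative, so the sum is
$$\mathrm{Cov}(N_1,N_2)\le\tfrac12(\mathrm{Var}\,N_1+\mathrm{Var}\,N_2)\le\tfrac12(\mathbb EN_1+\mathbb EN_2).$$
Given only $|W|_1=t$, the means of $N_1$ and $N_2$ are $tB/h$ and $B$. So Eq. (4) is at most $B$. □

Call a component *simple* if it contains exactly one colored edge in total, or if it is a cycle containing exactly one colored edge of $M$ and exactly one of $M'$.

**Lemma 3.** *The expected number of colored edges of $M$ in components that are not simple is at most $28\beta^2/B$.*

The two endpoints of a colored edge may be arbitrarily dependent, so Lemma 2 does not apply to them. The proof uses only pairs of endpoints from different edges.

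**Proof.** Draw $(1,1')$ and $(2,2')$ independently from $\mu$, with terminals $1,2$ on side 1. Put
$$s=T(\emptyset),\qquad J=T(12')+T(1'2)+T(12',1'2),\qquad R=[\,\emptyset\,|\,11'22'\,].$$
Lemma 1 gives $R\ge s+J$ and
$$[12\,|\,1'2']=s,\qquad [12'\,|\,1'2]=s+J+T(12)+T(1'2')+T(12,1'2').$$
Define
$$\chi=\frac{[12'\,|\,1'2]}{[12\,|\,1'2']}=\frac{r(1,2')\,r(1',2)}{r(1,2)\,r(1',2')} .$$
By Eq. (3), $1/\chi$ is a product of four numbers in $(0,1]$. Thus $1-1/\chi$ is at most the sum of the four values $|1/r-1|$. Lemma 2 applies to each of them, so
$$\langle1-1/\chi\rangle\le4/B. \tag{5}$$

(1) *Two colored edges of $M$.* Let $P_1$ be the expected number of ordered pairs of distinct colored edges of $M$ in one component. Remove two such edges from $M$. Their endpoints become terminals with split $(\emptyset,11'22')$, and the patterns that link the two edges have total weight $J$. Also $J/R\le J/(s+J)\le1-1/\chi$. By Eqs. (2) and (5),
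$$P_1=\beta^2\langle J/R\rangle\le4\beta^2/B .$$

(2) *Disjoint colored edges of $M$ and $M'$ on one path.* Removing the two edges gives the split $(22',11')$. They lie on a common path exactly when the pattern is $\{12\}$ or $\{1'2'\}$. By Eq. (2), the expected number of such pairs is $\beta^2\langle(T(12)+T(1'2'))/R\rangle$.

We bound $T(12)/R$ in two ways. Since $R\ge s$, it is at most $\chi-1$. Since $\{12\}$ is compatible with the split $(1,1'22')$, we also have
$$\frac{T(12)}R\le\frac{\Xi(V+1)}{\Xi(V)}\cdot\frac{\Xi(V+1'22')}{\Xi(V+11'22')}\le\frac{\Xi(V+1)}{\Xi(V)}\cdot\frac{\Xi(V+2)}{\Xi(V+12)}=\frac1{r(1,2)} .$$
The second inequality uses Eq. (3) twice, since $1'$ and $2'$ lie opposite to $1$. Therefore
$$\frac{T(12)}R\le\Big(\frac1{r(1,2)}-1\Big)+\min\{1,\chi-1\}\le\Big(\frac1{r(1,2)}-1\Big)+2\Big(1-\frac1\chi\Big).$$
By Lemma 2 and Eq. (5), $\langle T(12)/R\rangle\le9/B$. The same holds for $T(1'2')$. This case contributes at most $18\beta^2/B$.

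(3) *Colored edges of $M$ and $M'$ that share a vertex and lie on a path.* They share exactly one vertex $u$, since otherwise they form a cycle. Let $v,v'$ be their other endpoints, and let $V=W-u-v-v'$. The terminals $v,v'$ must be unpaired, and this pattern has weight $\Xi(V)\Xi(W-u)$ by Lemma 1. Since $\Xi(W)\ge B\nu(u)\Xi(W-u)$, the conditional probability of this case is at most
$$\frac{\beta^2\mu(u,v)\mu(u,v')}{B\nu(u)}\cdot\frac{\Xi(V)}{\Xi(W)} .$$
By Eq. (2) and $\pi_t\le\pi_h$, the expected count is at most $\beta^2/B$ for each side on which $u$ may lie.

Now take a colored edge of $M$ whose component is not simple. At most $P_1$ such edges, in expectation, share a component with another colored edge of $M$. By symmetry, at most $P_1$ of the others lie in a component with two colored edges of $M'$. The rest fall under (2) or (3). The total is at most $(4+4+18+2)\beta^2/B$. □

### 4.3. From accuracy to a short list

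Let $Z(M)$ be the multiset of messages on the plain and counted edges of $M$. Let $a(M)$ be the sum of $a(x)$ over the colors of its counted edges.

If $Z$ is a possible view of at most $n$ users, let $F(Z)$ be the analyzer's expected output after completing $Z$ with fresh users who hold $x_0$. Set $F=0$ on all other arguments. Define
$$G(M)=F(Z(M))-a(M)$$
if $M$ has at most $n$ non-spare edges, and $G(M)=0$ otherwise. Condition on the number of plain edges and on the counted colors. Jensen's inequality then gives
$$\mathbb E\|G(M)\|^2\le\mathcal E. \tag{6}$$

Call a configuration *regular* if it has

- at least $n$ edges;
- at most $n-\beta/8$ non-spare edges;
- at most $2\beta$ colored edges and at most $3B$ singletons.

These four counts have means $h-B$, $h-B-\beta/2$, $\beta$ and $2B$, and their variances are $O(\beta)$. So $M$ is regular with probability $1-o(1)$. This is the purpose of the spare edges: a regular configuration has enough users for privacy, and few enough non-spare users for accuracy.

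Let $\mathcal C$ be the set of simple components with no spare edge. Form $\mathcal K\subseteq\mathcal C$ by keeping each component independently with probability $q$. Both definitions are unaffected by switching.

Switching $K\in\mathcal C$ changes the number of non-spare edges by at most one. It adds to $Z(M')$ the signed multiset
$$\Delta_K=(\text{singletons of }M'\text{ in }K)-(\text{singletons of }M\text{ in }K).$$
Give the singletons of $M'$ a plus sign and those of $M$ a minus sign. Let $\mathcal D$ consist of $0$ and all sums of two signed singletons. Then $\Delta_K\in\mathcal D$. If $M$ and $M'$ are regular, then $|\mathcal D|\le1+36B^2\le N$.

**The advice.** Let $\mathcal G$ be the event that $M,M'$ are regular and $|\mathcal K|\le8q\beta$. Regularity gives $|\mathcal C|\le4\beta$, so $\mathbb P(\mathcal G)=1-o(1)$. On $\mathcal G$, let $\alpha$ be the sequence $(\Delta_K)_{K\in\mathcal K}$, padded with zeros to length $j=\lfloor8q\beta\rfloor$. Otherwise let $\alpha$ be the zero sequence of that length.

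**The list.** For $\Delta\in\mathcal D$, define
$$w(\Delta)=2^{-j}\sum_{A\subseteq[j]}\Big[F\Big(Z(M')+\Delta+\sum_{i\in A}\alpha_i\Big)-F\Big(Z(M')+\sum_{i\in A}\alpha_i\Big)\Big].$$
If $M$ and $M'$ are regular, the list $L$ contains the colors occurring in $M'$, and every $x$ with $\|a(x)-w(\Delta)\|<1/2$ for some $\Delta\in\mathcal D$. Otherwise $L$ is empty. By separation, each $\Delta$ contributes at most one record. Hence
$$|L|\le37B^2. \tag{7}$$

**Lemma 4.** *If $\mathcal E\le q\beta/160$, the expected number of colored edges of $M$ whose color belongs to $L$ is at least $\beta/10$.*

**Proof.** For $K\in\mathcal C$, let $D_K$ be the average of
$$G\big(M'\oplus(A\cup\{K\})\big)-G(M'\oplus A)$$
over all $A\subseteq\mathcal K\setminus\{K\}$. For $K\in\mathcal K$, this is, up to sign, twice the Fourier coefficient at $K$ of the function $A\mapsto G(M'\oplus A)$ on subsets of $\mathcal K$. Bessel's inequality, invariance under switching and Eq. (6) give
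$$\mathbb E\sum_{K\in\mathcal K}\|D_K\|^2\le4\mathcal E.$$
The vector $D_K$ does not depend on whether $K$ itself is kept. Thus $\mathbb E\sum_{K\in\mathcal C}\|D_K\|^2\le4\mathcal E/q$. In expectation, at most $16\mathcal E/q\le\beta/10$ components have $\|D_K\|\ge1/2$.

Suppose that $\mathcal G$ holds, and that $K\in\mathcal C\setminus\mathcal K$ has $\|D_K\|<1/2$ and contains an edge of $M$ with color $x$. All configurations in the definition of $D_K$ have at most $n$ non-spare edges, because $8q\beta+1\le\beta/8$. If $K$ has no other colored edge, then $D_K=w(\Delta_K)-a(x)$. Otherwise $K$ is a cycle with one color $\tilde x$ from $M'$. Then $D_K=a(\tilde x)-a(x)$, which forces $x=\tilde x$. In both cases $x\in L$.

By Lemma 3, at least $0.9\beta$ colored edges of $M$ lie in simple components, in expectation. Given everything else, the flags are independent fair coins. So at least $0.225\beta$ of these edges lie in members of $\mathcal C$.

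We lose at most $\beta/10$ of them to large $D_K$, and at most $q\beta$ to membership in $\mathcal K$. By Cauchy–Schwarz, we lose $o(\beta)$ when $\mathcal G$ fails. At least $\beta/10$ remain for large $N$. □

### 4.4. Privacy analysis

The attacker cannot compute $\alpha$, because it depends on the true matching. However, the same $\alpha$ serves all colored users, and it costs only $O(1)$ nats per user.

**Proof of Theorem 1.** Suppose that $\mathcal E\le q\beta/160$. Condition on the numbers of plain edges, counted edges, spare edges and singletons on each side of $M$, and assume that these numbers make $M$ regular. The items of $M$ are then independent draws. The colors $x_1,\dots,x_b$ are independent and uniform, with $b\le2\beta$. Let
$$O=(W,\ \text{singletons of }M,\ M').$$
The list $L$ is a function of $(O,\alpha)$.

Fix all colors except $x_i$. Since $M$ has at least $n$ edges, $O$ is a randomized function of the view of $n$ users, one of whom is user $i$. Let $Q_x$ be the law of $O$ when $x_i=x$. By privacy,
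$$Q_x=(1-\delta)Q'_x+\delta Q''_x\quad\text{with}\quad(1-\delta)Q'_x\le e^\epsilon Q_{x_0}$$
for some probability laws $Q'_x,Q''_x$. Mutual information is convex in the channel, so
$$I(x_i;O\mid x_{-i})\le\epsilon+\log\frac1{1-\delta}+\delta\log N\le3 .$$

The colors are independent, so $I(x_1,\dots,x_b;O)\le3b\le6\beta$. Given $O$, the advice takes at most $N^{8q\beta}=e^{8\beta}$ values. Using independence again,
$$\sum_iI(x_i;O,\alpha)\le I(x_1,\dots,x_b;O,\alpha)\le14\beta .$$
On the other hand, Fano's inequality for lists and Eq. (7) give
$$I(x_i;O,\alpha)\ge\Pr[x_i\in L]\,\log\frac N{37B^2}-\log2 .$$

Sum over $i$ and average over the conditioning, recalling that $L$ is empty when $M$ is not regular. Lemma 4 yields
$$\frac\beta{10}\log\frac N{37B^2}\le14\beta+2\beta\log2<16\beta .$$
But $N/(37B^2)>e^{160}$, a contradiction. Hence $\mathcal E>q\beta/160=\Omega(\sqrt N/\log N)$. □

## 5. Multidimensional categorical data collection with three messages

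### 5.1. Recombination mechanism

**Operations on the user side.** A user cuts her record and a random dummy record at the same position and exchanges their tails. She sends the dummy to shuffler 1, and the two recombined records to shufflers 2 and 3. Subtracting the dummy recovers her contribution exactly, so this noise causes no error. A few users instead perturb a single attribute.

Algorithm 1 gives the details. Here $\mathbf 1=(1,\dots,1)$, and $\mathbf 1^{l,v}$ is $\mathbf 1$ with attribute $l$ set to $v$.

> **Algorithm 1: Recombination mechanism on the user side**
>
> **Input:** record $x\in[k]^d$, probability $p=C_1d^2k\kappa/n$.
>
> **Output:** one message for each of three shufflers.
>
> 1. With probability $p$, choose $(l,v)\in[d]\times\{2,\dots,k\}$ uniformly. By a fair coin, return $(\mathbf 1^{l,v},\mathbf 1,x)$ or $(\mathbf 1,\mathbf 1,x)$.
> 2. Otherwise, choose $(z,j)\in[k]^d\times\{0,\dots,d\}$ uniformly. By a fair coin, return $\big(z,\ (x_{\le j},z_{>j}),\ (z_{\le j},x_{>j})\big)$ or $(x,x,x)$.

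**Operations on the curator side.** The curator adds $a(y)$ over the messages of shufflers 2 and 3, and subtracts $a(y)$ over those of shuffler 1. She then removes the known mean of the perturbations from Line 1.

**Communication and computation costs.** Each user sends $3d\lceil\log_2k\rceil$ bits. The curator needs $O(nd+dk)$ operations.

### 5.2. Privacy and error analysis

We use a standard property of binomial noise (see Agarwal et al., 2018), and include a proof.

**Lemma 5.** *Let $K_t\sim\mathrm{Bin}(m_t,1/2)$ be independent. Let $\mathbf c=(c_t)$ be an integer vector with $\tau=\sum_tc_t^2/m_t\le1/(C_0\kappa)$. Then $\Pr[\mathbf K\in O]\le e^\epsilon\Pr[\mathbf K+\mathbf c\in O]+\delta/2$ for every set $O$.*

**Proof.** Discard coordinates with $c_t=0$. The others satisfy $m_t\ge1/\tau$ and $|c_t|\le m_t/8$. Let $f_t$ be the logarithm of the probability mass function of $K_t$. Its second differences are $O(1/m_t)$ on $[m_t/8,7m_t/8]$.

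On $[m_t/4,3m_t/4]$, the privacy loss $\ell_t(i)=f_t(i)-f_t(i-c_t)$ is therefore $O(|c_t|/m_t)$-Lipschitz. By symmetry, it also satisfies $\ell_t(i)+\ell_t(m_t-i)=O(c_t^2/m_t)$.

Clip each $K_t$ to the integers in this interval. The total clipped loss has mean $O(\tau)$. Apply McDiarmid's inequality to the underlying coins. Except with probability $\delta/4$, this loss is $O(\tau+\sqrt{\tau\log(2/\delta)})$, which is at most $\epsilon$ for large $C_0$. Since $\sum_t1/m_t\le\tau$, clipping changes something with probability at most $\sum_t2e^{-m_t/8}\le2e^{-1/(8\tau)}\le\delta/4$. □

**Theorem 2.** *There are absolute constants $C_1,C$ such that, for $n\ge Cd^5k^{2d}\kappa$, the recombination mechanism is $(\epsilon,\delta)$-SDP, is unbiased, and has $\mathcal E\le C_1d^2k\kappa$.*

**Proof.** A user's signed contribution equals $a(x)$, except with probability $p/2$. In that case it is perturbed by a data-independent vector of squared norm 2. The centered estimator is thus unbiased, with error at most $np$.

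For privacy, let user 1 hold $x$ or $x'$. Some record $o$ is held by at least $(n-1)/k^d$ other users. Fix all of user 1's randomness. Also fix the randomness of the other users, except for the fair coins of those in Line 1 and of those in Line 2 who hold $o$.

Let $[u]_s$ denote one copy of message $u$ at shuffler $s$, and put $H_s(u)=[u]_s-[o]_s$. The view is the sum of a fixed vector, user 1's messages, and $\sum_tK_tU_t$. The $K_t\sim\mathrm{Bin}(m_t,1/2)$ are independent, where $m_t$ counts the unfixed coins with choice $t$. The directions are
$$U_{l,v}=H_1(\mathbf 1^{l,v})-H_1(\mathbf 1),\qquad U_{z,j}=H_1(z)+H_2(o_{\le j},z_{>j})+H_3(z_{\le j},o_{>j}).$$

Call the vectors $\pm U_{z,j}$ *moves*, and write $\equiv$ for equality up to moves. Put $g(u)=-H_1(u)$. The cases $j=0$ and $j=d$ give $H_2(u)\equiv g(u)$ and $H_3(u)\equiv g(u)$, with one move each. Hence, with three moves,
$$g(z)\equiv g(o_{\le j},z_{>j})+g(z_{\le j},o_{>j}).$$

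Let $g_l(v)$ be the value of $g$ at the record $o$ with attribute $l$ set to $v$. Split off one attribute at a time. Each of $-H_1(u)$, $H_2(u)$ and $H_3(u)$ then equals $\sum_lg_l(u_l)$ up to $4d$ moves.

In all four outcomes of Algorithm 1, user 1's messages on $x$ and on $x'$ therefore differ by $\sum_l(g_l(x_l)-g_l(x'_l))$, up to $24d$ moves. Similarly, $U_{l,v}\equiv g_l(1)-g_l(v)$ up to $8d$ moves. Setting $U_{l,1}=0$, the difference between her messages is
$$\sum_l\big(U_{l,x'_l}-U_{l,x_l}\big)$$
plus at most $40d^2$ moves.

Changing $x'$ to $x$ thus has the same effect as adding an integer vector $\mathbf c$ to $\mathbf K$. This vector does not depend on the other users' randomness. It has at most $2d$ nonzero entries of type $(l,v)$, each equal to $\pm1$. Its entries of type $(z,j)$ have total absolute value at most $40d^2$.

For $C\ge2C_1$ we have $p\le1/2$. Each $m_{l,v}$ then has mean at least $C_1d\kappa/2$, and each $m_{z,j}$ has mean at least
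$$\frac{n-1}{2(d+1)k^{2d}}\ge\frac{Cd^4\kappa}8 .$$
By Chernoff's bound, the at most $42d^2$ relevant counts all reach half their means, except with probability $\delta/2$. In that case $\sum_tc_t^2/m_t\le1/(C_0\kappa)$ for large $C_1$ and $C$. Lemma 5, applied to $\pm\mathbf c$, completes the proof. □

## 6. Comparison of the bounds

Table 2 collects the results in a range where all of them apply.

**Table 2.** Error for multidimensional frequency estimation with parallel shufflers, for $n\ge Cd^5k^{2d}\kappa$, $\epsilon\le1$ and $\delta\le1/(3d\log k)$.

| Messages | Lower bound | Upper bound |
|---|---|---|
| 1 | $\Omega(k^d)$ | $O(dk^d\kappa)$ |
| 2 | $\Omega(k^{d/2}/(d\log k))$ | $O(dk^{\lceil d/2\rceil}\kappa)$ |
| 3 | not studied here | $O(d^2k\kappa)$ |

For example, take $d=\lfloor\frac13\log_2n\rfloor$ binary attributes, $\epsilon=1$ and $\delta=n^{-2}$. Up to logarithmic factors, the optimal error is $n^{1/3}$ with one message and $n^{1/6}$ with two. With three messages it is $O(\log^3n)$.

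**Discussion.** Theorem 1 applies to any collection of counting queries that distinguishes $N$ records, including marginal and range queries. It assumes a common randomizer and a hard limit of one message to each of two shufflers. It does not cover two unlabelled messages mixed by a single shuffler, because the graph is then no longer bipartite and Eq. (3) can fail. For odd $d$, the two-message bounds differ by an additional factor $\sqrt k$. The constants have not been optimized.

## 7. Conclusion

With parallel shufflers, standard privacy parameters and sufficiently many users, three is the smallest number of messages for which the error of multidimensional frequency estimation is polynomial in the number of attributes. Two messages can essentially only halve the exponent, whatever the encoding and the analyzer. Extending the lower bound to two unlabelled messages, and to personalized randomizers, remains open.
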